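# The Optimal Size of Persistent Matrix Sketches for Long Bounded-Norm Streams with a Given Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions sketches a stream of $d$-dimensional rows, and it needs less space when the singular values decay. Sketches that also answer queries about the past, such as AeroSketch, have no such guarantee. Their bound for error $\varepsilon\|A\|_F^2$ is $O(d/\varepsilon)$ words per scale on every input.

We determine how far this can be improved. For rows of bounded norm and error at least a large constant times $d$, we find the optimal number of bits in a persistent sketch **for every prescribed spectrum**, up to constant factors in size and error. If a fraction $\rho$ of the squared Frobenius norm lies outside the top $k$ directions, the term $d/\varepsilon$ can be lowered to $d\sqrt\rho/\varepsilon$, plus terms depending on $k$, and no further. Frequent Directions pays only $d\rho/\varepsilon$. For a full-rank spectrum and small $\varepsilon$, the optimum is $\|A\|_{S_{2/3}}/(\varepsilon\|A\|_F)$, where $S_{2/3}$ is the Schatten-2/3 quasi-norm.

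The lower bound covers randomized and offline sketches and extends to sliding windows. The matching one-pass algorithm is given bounds on the singular values, but not the singular vectors. It needs additional working memory. Counted in words, this memory is of the same order as the sketch for the tail-bounded class and for regularly decaying spectra.

## 1 Introduction

Logs, sensor readings and embeddings arrive as streams of vectors, and analysts often need their covariance at an earlier time or over a recent window. Such data is usually close to low rank. For the current covariance, Frequent Directions (FD) [4] exploits this: its error depends only on the tail of the spectrum.

Persistent sketches [3], sliding-window sketches [2] and the AeroSketch framework of Yin et al. [1] extend FD to queries about the past. They store a *snapshot* whenever some direction has accumulated enough mass. Even a rank-one stream therefore produces about $1/\varepsilon$ snapshots of dimension $d$. The size $d/\varepsilon$ is optimal in the worst case [2, 4], but this says little about the inputs for which matrix sketches are used. This leads to our question: *how much of the benefit of a decaying spectrum survives when the sketch must remember the past?*

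**Table 1.** Size for error $\Theta(\varepsilon F)$, where $F=\|A\|_F^2$ and squared row norms lie in $[1,R]$ for a constant $R\ge4$. The last column is tight when $\varepsilon F\ge Cd$ for an absolute constant $C$. In all four cases, our working memory in words is of the same order as the last column.

| Input | FD, no history (words) | AeroSketch, one scale (words) | This paper (bits) |
|---|---|---|---|
| Arbitrary | $O(d/\varepsilon)$ | $O(d/\varepsilon)$ | $\Theta(d/\varepsilon)$ |
| $\sum_{j>k}\sigma_j^2\le\rho F$, $\;1\le k\le\min(d,1/\varepsilon)$ | $O(dk+d\rho/\varepsilon)$ | $O(d/\varepsilon)$ | $\Theta\big(\frac{d\sqrt\rho+k}{\varepsilon}+dk\ln\frac e{k\varepsilon}\big)$ |
| $\sigma_j\propto1/j$, $\;\varepsilon\le1/2$ | $O(d/\sqrt\varepsilon)$ | $O(d/\varepsilon)$ | $\Theta(d\varepsilon^{-2/3}+\sqrt d/\varepsilon)$ |
| Given spectrum, $\;\varepsilon\le\sigma_d/\sqrt{dF}$ | $O(d^2)$ | $O(d/\varepsilon)$ | $\Theta\big((\sum_j\sigma_j^{2/3})^{3/2}/(\varepsilon\sqrt F)\big)$ |

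There are two obstacles. A direction that is negligible in the final covariance can still matter earlier, through its temporary correlation with a heavy direction. Also, an optimal sketch must record different directions at different rates, before it knows what those directions are.

Our contributions are as follows.

- **A lower bound for every spectrum.** We define an explicit quantity $\Phi(\sigma,\theta)$. For $Cd\le\theta\le\sigma_1^2$, a small constant times $\theta$ in error requires $\Omega(\Phi)$ bits, even when the singular values $\sigma$ are known exactly (Theorem 3.1).
- **A matching sketch.** Given $\sigma$, a one-pass algorithm writes an append-only log of $O(\Phi)$ expected bits. The log answers all prefix queries with error $O(\theta)$ (Theorem 4.1).
- **A square-root law for tails.** On long streams, $d\ell$ bits force worst-case error $\Omega(\sqrt{F\cdot\rho F}/\ell)$. This is the geometric mean of AeroSketch's guarantee and FD's guarantee with $O(d\ell)$ words, for $\ell\ge 2k$. Section 5 proves this and extends the bounds to relative-error persistence and sliding windows, with the spectrum prescribed block by block.

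## 2 Preliminaries and Related Work

### 2.1 Problem Definition

The stream is a matrix $A$ with rows $a_1^\top,\dots,a_N^\top$, where $a_t\in\mathbb R^d$ and $\|a_t\|^2\in[1,R]$. Throughout, $R\ge4$ is a constant. Write $A_t$ for the first $t$ rows and $\Sigma_t=A_t^\top A_t$. An unmarked matrix norm is the spectral norm, and *mass* means squared Frobenius norm.

**Problem 1 (Persistent sketch with error $\theta$).** Produce a bit string from which, for each $t$, one can compute a matrix $B_t$ such that $\|\Sigma_t-B_t^\top B_t\|\le\theta$ with probability at least $2/3$.

The *size* is the expected length of this string in a prefix-free encoding, maximized over the permitted inputs. Public random bits are free. *Working memory* is what a one-pass algorithm needs in addition while reading the stream. We count it in words and assume exact real arithmetic, including eigendecompositions.

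Fix a spectrum $\sigma_1\ge\dots\ge\sigma_d\ge0$, with $\sigma_j=0$ for $j>d$. Let $F_j=\sum_{i\le j}\sigma_i^2$ and $F=F_d$. Assume $0<\theta\le\sigma_1^2$, since otherwise zero is a valid answer to every query. Define

$$r=\max\{j:\sigma_j^2F_j/j\ge\theta^2\},\qquad H=F_r,\qquad \nu=\theta\sqrt{r/H},\qquad \tau=\sum_{j\le r}\sigma_j^{2/3},$$

$$K=\sum_{j\le r}\ln\frac{e\sigma_j}{\nu},\qquad S=\frac{\sqrt H\,\tau^{3/2}}{\theta},\qquad \boxed{\Phi(\sigma,\theta)=dK+S.}$$

Here $r$ counts the relevant directions, $dK$ is the cost of describing them, and $S$ is the cost of describing how the stream moves among them. Note that $\Phi(z\sigma,z^2\theta)=\Phi(\sigma,\theta)$ for $z>0$.

**Fact 1.** *We have $\sigma_r\ge\nu$, $\ \sigma_{r+1}^2\le2\nu^2$, $\ r\le K\le H/\theta\le S\le rH/\theta$, and $K^2\le4S$.*

*Proof.* The first two claims follow from the definition of $r$, and the first gives $K\ge r$. Put $x_j=\sigma_j/\nu$. Then $K\le\sum_{j\le r} x_j\le\sqrt{rH}/\nu=H/\theta$. Comparing $\ell_2$ and $\ell_{2/3}$ in dimension $r$ gives $\sqrt H\le\tau^{3/2}\le r\sqrt H$. Finally, $\ln(ex)\le2\sqrt x$ and Hölder's inequality give $K\le2r^{1/4}(\sum_{j\le r} x_j^{2/3})^{3/4}=2\sqrt S$. ∎

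In particular, $\Phi\le2dF/\theta$ always. If $r=d$, then $dK\le K^2\le4S$, so $\Phi=\Theta(S)$. This is the last row of Table 1.

For $\sigma_j\propto1/j$ and $\theta=\varepsilon F$, we have $r=\Theta(\min\{d,\varepsilon^{-2/3}\})$ and $S=\Theta(\sqrt r/\varepsilon)$. Moreover, $K=\Theta(r)$ when $r<d$. This gives the third row.

### 2.2 Frequent Directions

With $\ell$ rows of memory, FD maintains a matrix $M$ such that, for every $k<\ell$ and at every time [4, Theorem 1.1],

$$0\preceq\Sigma_t-M\preceq\frac{\sum_{j>k}\sigma_j^2(A)}{\ell-k}\,I. \tag{1}$$

**Remark.** The closest earlier results are the upper bounds of [1, 2, 3] and the deterministic worst-case lower bounds of [2]. None of these bounds depends on the spectrum. Braverman et al. [6] obtain multiplicative and projection-cost guarantees over sliding windows, which are different error measures. The Schatten-2/3 quasi-norm also appears in a lower bound of Lin, Mirrokni and Woodruff [7] for a different problem, the factorization of the prefix-sum matrix.

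Several of our ingredients are borrowed. Recording a direction when it crosses a threshold comes from [1, 2, 3, 5]. Encoding bits in tent functions goes back to Kolmogorov and Tikhomirov [8], and we decode them one at a time as in Assouad's method. We also use the trace-telescoping argument of AdaGrad [9], the trace and log-determinant potential of Byrd and Nocedal [10], and unbiased rounding as in [11].

### 2.3 Standard Tools

We use the following facts from matrix analysis [12], probability [13] and information theory [14]. Information is measured in nats.

- **(T1)** A positive semidefinite matrix of rank at most $n$ equals $B^\top B$ for some $B$ with $n$ rows of equal norm (Schur–Horn).
- **(T2)** The function $x^p$ is operator monotone for $0\le p\le1$. If $f$ is concave and differentiable on $(0,\infty)$ and $X-aa^\top\succ0$, then $a^\top f'(X)a\le\operatorname{tr}f(X)-\operatorname{tr}f(X-aa^\top)$.
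- **(T3)** There is a constant $C_1\ge3$ with the following property. A matrix of independent signs or standard Gaussians, with both dimensions at most $m$, has norm above $C_1\sqrt m$ with probability at most $200^{-m}$. Also, a Gaussian in $\mathbb R^d$ with covariance $s^2I/d$ gives probability at most $(\sqrt e\,\delta/s)^d$ to any ball of radius $\delta$.
- **(T4)** Suppose an event has probability at least $1/2$ under the law of $(X,\Pi)$, and at most $\beta$ when $X$ is resampled independently of $\Pi$. Then $I(X;\Pi)\ge\frac12\ln(1/\beta)-\ln2$. The conditional version also holds. Further, suppose that each of $n$ independent fair bits can be guessed from $\Pi$ and the preceding bits, with average error probability at most $0.4$. Then $\Pi$ has $\Omega(n)$ information about them (Fano).

## 3 Our Lower Bound

### 3.1 High-level idea

Consider rows $(1,w_t)$ with $\|w_t\|^2=\rho$. The tail has mass at most $\rho N$. However, the first column of $\Sigma_t$ contains $\sum_{i\le t}w_i$, which follows a path of length $\sqrt\rho N$. The path can take a new direction after each distance $\theta$, and each direction carries about $d$ bits. The sketch must therefore hold about $d\sqrt\rho N/\theta$ bits. FD does not pay this cost, because it only reports where the path ends.

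For a general spectrum, let coordinate $j$ make $m_j$ excursions with random signs. Each excursion has height about $\sigma_j\sqrt H/m_j$. The choice $m_j\propto\sigma_j^{2/3}$ makes every sign contribute equally to the time-averaged squared error. A sketch with error well below $\theta$ must then remember a constant fraction of about $S$ signs.

### 3.2 Analysis

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds whenever $Cd\le\theta\le\sigma_1^2$. There is a random matrix $A$ with $\lceil F/2\rceil$ rows, squared row norms in $[1,4]$, and singular values exactly $\sigma$, with this property. Let $\Pi$ be generated from $A$. Suppose that, for every value of $A$ and every $t$, it yields an estimate of $\Sigma_t$ with error at most $c\theta$ with probability at least $2/3$. Then*

$$I(A;\Pi)=\Omega(\Phi(\sigma,\theta)).$$

*Consequently, every persistent sketch with error $c\theta$ for this spectrum has size $\Omega(\Phi(\sigma,\theta))$.*

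For the consequence, let $\Pi$ consist of the stored string and the public random bits. Then $I(A;\Pi)$ is at most the entropy of the string, which is at most its expected length. The complete proof is in Appendix A.

## 4 A Matching Sketch: ShapeLog

### 4.1 Algorithm Description

**High-level idea.** We keep the threshold rule, but shorten the snapshots. The log first teaches its reader a constant-factor approximation $W$ of the regularized covariance. A snapshot is then written in the eigenbasis of $W$, with a random suffix of its coordinates omitted. Heavy coordinates are written often and light ones rarely. Later snapshots correct the omissions.

**Data structures.** The parameters are $0<\mu\le\theta$ and $b\ge1$. We maintain:

- a matrix $M$ with $0\preceq\Sigma_t-M\preceq(\mu/100)I$, using FD or the exact covariance;
- matrices $W$ and $\hat\Sigma$, initially $I$ and $0$, both determined by the log.

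**Update algorithm.** Feed each row to $M$. Call Algorithm 1 whenever the total mass reaches a multiple of $\mu$, splitting a row into collinear pieces if necessary. Splitting leaves $A^\top A$ unchanged. After every $\max\{1,\lfloor\theta/R\rfloor\}$ original rows, append a constant-size time marker.

Below, $\mathrm{top}(Z)$ returns the sign of an eigenvalue of $Z$ of largest magnitude and a corresponding unit eigenvector.

> **Algorithm 1: Repair**
>
> 1. While $\|Y-I\|>1/2$, where $Y=W^{-1/2}(I+M/\mu)W^{-1/2}$:
>    - Set $(s,v)\gets\mathrm{top}(Y-I)$.
>    - Round the entries of $v$ to the nearest multiples of $1/(20\sqrt d)$, and normalize to get $x$.
>    - Append the *shape record* $(s,x)$. Set $W^{-1}\gets W^{-1/2}(I-\frac s8xx^\top)W^{-1/2}$.
> 2. Set $Q\gets W^{-1/3}+bW^{-1/2}$.
> 3. While $\|M-\hat\Sigma\|>\theta$:
>    - Set $(s,v)\gets\mathrm{top}(M-\hat\Sigma)$ and $(p,q)\gets\mathrm{Thin}(v,Q)$.
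>    - Append the *snapshot* $(s,p,q)$. Set $\hat\Sigma\gets\hat\Sigma+\frac{s\theta}{20}(pq^\top+qp^\top)$.

> **Algorithm 2: Thin$(v,Q)$**
>
> 1. Work in a deterministically chosen eigenbasis of $Q$, with eigenvalues $\omega_1\le\dots\le\omega_d$. Put $\zeta=\operatorname{tr}Q^{-1}$ and $\delta_i=(\omega_i\zeta)^{-1/2}$.
> 2. Form $p$ and $q$ independently by rounding each $v_i$, without bias, to an adjacent multiple of $\delta_i$.
> 3. Draw independent exponential variables $\xi_0,\xi_1,\xi_2$ of mean one.
> 4. Keep $p_i$ if $\omega_i/\omega_1\le\frac12+\xi_1/\xi_0$, and keep $q_i$ if $\omega_i/\omega_1\le\frac12+\xi_2/\xi_0$. Set all other entries to zero.

A record consists of a constant-size header and its grid integers, written in self-delimiting signed unary. A snapshot lists only the kept coordinates, which form a prefix. A shape record has $O(d)$ bits.

**Query algorithm.** Replay the log to the last marker at or before time $t$, or to the start if there is none. Return the square root of the positive part of $\hat\Sigma$.

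### 4.2 Analysis

**Theorem 4.1.** *Given $\sigma$ and $0<\theta\le\sigma_1^2$, the parameters can be chosen so that the following holds on every stream with $\sigma_j(A)\le\sigma_j$ for all $j$. With probability one, all queries have error $O(\theta)$. The expected size is $O(\Phi(\sigma,\theta))$ bits. The expected working memory is*

$$O\big(\Phi+d\min\{d,(F-H)/\nu^2\}\big)\ \text{words},$$

*which is $O(\Phi)$ if the spectrum decays regularly, in the sense that $\sum_{j>r}\sigma_j^2=O(r\sigma_{r+1}^2)$.*

The theorem follows from a bound in terms of the parameters.

**Proposition 4.2.** *Put $y_j=\sigma_j^2(A)/\mu$. Suppose that an integer $\ell\ge1$ satisfies*

$$y_{\ell+1}\le10^{-4},\quad \sum_{j\le\ell}\ln(1+y_j)=O(\ell),\quad \sum_{j\le\ell}y_j^{1/3}=O(\ell b^2),\quad \sum_{j\le\ell}y_j\le\ell(\theta/\mu)^2. \tag{2}$$

*Then ShapeLog has error at most $8\theta$ and expected size $O(d\ell+\ell^2b^3+\|A\|_F^2/\theta)$ bits. Apart from $M$, its expected working memory in words obeys the same bound.*

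**Proof sketch.** A log-determinant potential limits the number of shape records to $O(\ell)$. For snapshots, we use the potential $\operatorname{tr}(EQE)$, where $E$ is the error relative to a low-rank version of the stream. Its total increase is $O(\theta^2\ell b)$. In expectation, each snapshot bit lowers it by $\Omega(\theta^2/\zeta)$, and $\zeta=O(\ell b^2+d/b)$. The complete proofs are in Appendix B.

## 5 Applying the Bounds to Other Problems

In this section $\theta=\varepsilon F$, and $c>0$ is a sufficiently small absolute constant. All lower bounds assume $\theta\ge Cd$. The algorithms are given the parameters of the input class. The proofs are in Appendix C.

### 5.1 Tail-Bounded Streams

**Theorem 5.1.** *Let $1\le k\le\min\{d,1/\varepsilon\}$ and $0\le\rho\le1$. Consider streams with $\|A\|_F^2\le F$ and $\sum_{j>k}\sigma_j^2(A)\le\rho F$. Put*

$$\Gamma=\frac{d\sqrt\rho+k}{\varepsilon}+dk\ln\frac e{k\varepsilon}.$$

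*A persistent sketch with error $c\varepsilon F$ needs $\Omega(\Gamma)$ bits. ShapeLog achieves error $O(\varepsilon F)$ with $O(\Gamma)$ expected bits and $O(\Gamma)$ expected words of working memory.*

For example, let $k=1$, $\rho=\varepsilon$ and $d\ge\varepsilon^{-1/2}$. FD needs $O(d)$ words, and AeroSketch guarantees $O(d/\varepsilon)$ words. The optimal persistent size is $\Theta(d/\sqrt\varepsilon)$ bits.

### 5.2 Persistence with Relative Error

The at-the-time persistent problem of [1, 3] measures error against the mass of the queried prefix. Existing algorithms pay once for each doubling of that mass. This is necessary for every spectral shape.

**Theorem 5.2.** *Let $\theta\le\sigma_1^2$ and $m\ge1$. Consider streams made of blocks $0,\dots,m$, where block $i$ has spectrum $2^{i/2}\sigma$. Error $c\varepsilon\|A_t\|_F^2$ at each time after block $0$, with probability $2/3$, requires $\Omega(m\Phi(\sigma,\theta))$ bits. Error $O(\varepsilon\|A_t\|_F^2)$ at those times is achievable with $O(m\Phi(\sigma,\theta))$ expected bits and one timestamp per block.*

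### 5.3 Sliding Windows

**Theorem 5.3.** *Let $\theta\le\sigma_1^2$, and let the window $A_{\rm win}$ have length $N=\lceil F/2\rceil$. Consider streams made of $N$-row blocks, each with singular values at most $\sigma$. An algorithm that answers each window query with error $c\varepsilon\|A_{\rm win}\|_F^2$, with probability $5/6$, needs $\Omega(\Phi(\sigma,\theta))$ bits of memory. Error $O(\varepsilon\|A_{\rm win}\|_F^2)$ is achievable with $O(\Phi(\sigma,\theta))$ expected bits plus the working memory of Theorem 4.1.*

*If the blocks instead belong to the class of Theorem 5.1, the total memory is $\Omega(\Gamma)$ bits and $O(\Gamma)$ expected words.*

## 6 Conclusion and Future Work

For long streams with bounded row norms, the optimal size of a persistent sketch with a prescribed spectrum is $\Phi$, up to constants in size and error. Decaying spectra allow polynomial savings over $d/\varepsilon$, but the tail guarantee of FD is unattainable.

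Three questions remain. Can the same size be reached without bounds on the singular values? What is the optimal working memory for spectra that fail the regularity condition of Theorem 4.1? What is the spectrum-dependent communication cost of distributed tracking?

## Appendix A. Proof of Theorem 3.1

We construct two random streams, each with squared row norms in $[1,2]$ and singular values **at most** $\sigma$. They force information $\Omega(dK)$ and $\Omega(S)$, respectively. Section A.3 makes the spectrum and length exact.

### A.1 The bound $\Omega(dK)$

Put $h=H/r$, so that $h\ge\theta$ and $\nu=\theta/\sqrt h$. By (T1), there is an $r\times r$ matrix $B$ with singular values $\sigma_1,\dots,\sigma_r$ and squared row norms $h$. Let $L$ be the lower-triangular Cholesky factor of $BB^\top$. It has the same singular values and row norms, and $\prod_jL_{jj}=\prod_{j\le r}\sigma_j$.

**Construction.** Let $G$ be an $r\times d$ standard Gaussian matrix. Let $u_1,\dots,u_r$ be the rows of $U=LG/(C_1\sqrt d)$. By (T3), there is a constant $c_0>0$ with $\Pr[\|u_j\|^2<c_0h]\le0.01$. Taking $C$ large ensures $c_0h\ge1$.

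If $\|G\|>C_1\sqrt d$, use the empty stream. Otherwise, take in order each $j$ with $\|u_j\|^2\ge c_0h$. Emit $n_j$ copies of $u_j/\sqrt{n_j}$, where $n_j$ is the largest power of two not exceeding $\|u_j\|^2$.

The singular values of this stream are at most $\sigma$. Since $c_0h\le\|u_j\|^2\le h$ for every emitted run, $n_j$ has only $O(1)$ possible values.

**Decoding.** Given $u_{<j}$, we know the time and covariance at the start of run $j$, provided that the run is emitted. Query each possible end time and subtract the known covariance. With probability at least $2/3-0.02>1/2$, one of the resulting $O(1)$ matrices $Z$ satisfies

$$\|Z-u_ju_j^\top\|\le c\theta,\qquad \|u_j\|^2\ge c_0h.$$

If two vectors $u,u'$ satisfy these conditions for the same $Z$, then

$$\tfrac12\|u+u'\|\,\|u-u'\|\le\|uu^\top-u'u'^\top\|\le2c\theta.$$

The larger of $\|u\pm u'\|$ is at least $\sqrt{c_0h}$, so the smaller is $O(c\nu)$. Thus $(\Pi,u_{<j})$ determines $O(1)$ balls of radius $O(c\nu)$ whose union contains $u_j$ with probability at least $1/2$.

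Conditioned on $u_{<j}$ alone, $u_j$ is Gaussian with covariance $L_{jj}^2I/(C_1^2d)$. For small $c$, (T3) bounds the probability of any fixed such union by $(\nu/(e^3L_{jj}))^d$. By (T4),

$$I(u_j;\Pi\mid u_{<j})\ge\frac d2\ln\frac{eL_{jj}}\nu.$$

Summing over $j$ gives $I(U;\Pi)\ge dK/2$. By data processing, the same bound holds for the stream.

### A.2 The bound $\Omega(S)$

First suppose $\sigma_1^{2/3}\ge\tau/2$. Then $S\le\tau^3/\theta\le8\sigma_1^2/\theta$. Take $\lceil\sigma_1^2/\theta\rceil$ fair bits. Encode each by $\lfloor\theta/4\rfloor$ copies of either $e_1$ or $\sqrt2e_1$. The total mass is at most $\sigma_1^2$. Given the preceding bits, one query recovers the next bit with probability $2/3$. Now (T4) gives $\Omega(S)$.

From now on, suppose $\sigma_1^{2/3}<\tau/2$. Since $\sigma$ is nonincreasing,

$$\sum_{i\le r,\ i\text{ odd}}\sigma_i^2\ge H/2,\qquad \sum_{j\le r,\ j\text{ even}}\sigma_j^{2/3}\ge\tau/4.$$

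Choose powers of two $n\in(H/8,H/4]$ and $\varphi\in[r,2r)$. The stream has $n$ rows, divided into $\varphi$ equal *phases*. Columns beyond $r$ are zero.

**Odd columns.** Assign each phase to an odd index $i\le r$, using $i$ at most $\lfloor\sigma_i^2\varphi/n\rfloor$ times. This is possible because these capacities sum to at least $2\varphi-r\ge\varphi$. Column $i$ is the indicator of its phases, so its norm is at most $\sigma_i$.

**Even columns.** Put $\kappa=S/\tau=\sqrt{H\tau}/\theta$. For even $j\le r$, let $m_j$ be the least power of two that is at least $\kappa\sigma_j^{2/3}$. Fact 1 gives

$$\kappa\sigma_j^{2/3}\ge\sqrt{Hr}\,\sigma_r/\theta\ge r,\qquad m_j\le2S\le2rH/\theta\le n/4,$$

where the last step uses $\theta\ge64d$. Hence $\varphi\le m_j\le n/4$.

Divide the rows into $m_j$ equal *cells*, each contained in one phase. For each cell $J$, draw an independent fair sign $x_{jJ}$. Column $j$ equals $\alpha_jx_{jJ}$ on the first half of $J$ and $-\alpha_jx_{jJ}$ on the second half, where $\alpha_j=\sigma_j/(C_1\sqrt n)$. There are at least $\kappa\tau/4=S/4$ signs in total.

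**Validity.** Squared row norms lie in $[1,1+8/C_1^2]\subseteq[1,2]$. Write the first $r$ columns as $Y\operatorname{diag}(\sigma_1,\dots,\sigma_r)$.

The odd columns of $Y$ are mutually orthogonal and have norm at most one. Group the even columns by their value $m$ of $m_j$. By orthogonality of Haar functions, the groups are orthogonal to each other and to the odd columns. In an orthonormal Haar basis, group $m$ is a sign matrix with $m$ rows and at most $r\le m$ columns, divided by $C_1\sqrt m$.

By (T3), $\|Y\|\le1$ except with probability $\sum_{m\ge1}200^{-m}<0.01$. In that exceptional case, use the empty stream. The singular values are then always at most $\sigma$.

**Decoding.** Let $t$ lie in a phase assigned to $i$, and in cell $J$ of column $j$. Completed cells contribute zero to $(\Sigma_t)_{ji}$. If $t$ is in the middle half of $J$, this entry has sign $x_{jJ}$ and magnitude at least $\alpha_jn/(4m_j)$.

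To guess $x_{jJ}$, query a uniformly random time in that middle half and take the sign of this entry. Call a query *good* if the stream is nonempty and the error is at most $c\theta$. Let $\pi_{jJ}$ be the probability that the query is good but the guess is wrong.

For a good query, column $i$ of the error matrix has squared norm at most $c^2\theta^2$. Averaging over all $n$ times and taking expectations gives

$$\sum_{j,J}\frac1{2m_j}\left(\frac{\alpha_jn}{4m_j}\right)^2\pi_{jJ}\le c^2\theta^2.$$

Since $\kappa^3=SH/\theta^2$, every coefficient on the left satisfies

$$\frac{\sigma_j^2n}{32C_1^2m_j^3}\ge\frac{H}{2048C_1^2\kappa^3}=\frac{\theta^2}{2048C_1^2S}.$$

Therefore $\sum\pi_{jJ}=O(c^2S)$. The average guessing error is at most $1/3+0.01+O(c^2)\le0.4$. By (T4) and data processing, $\Pi$ has $\Omega(S)$ information about the stream.

### A.3 Making the spectrum exact

Apply the stronger of the two constructions to $(\sigma/2,\theta/4)$, adjusting $c$ and $C$. This does not change $\Phi$. The resulting stream has mass at most $F/4$, and hence at most $N/2$ rows, where $N=\lceil F/2\rceil$.

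In an eigenbasis of its covariance, let $D\succeq0$ be the diagonal matrix that raises the eigenvalues to exactly $\sigma_j^2$. Then $\operatorname{tr}D\in[3F/4,F]$.

The number of remaining rows lies in $[N/2,N]$ and is at least $d$. By (T1), they can be chosen with covariance $D$ and equal norms. Their squared norms then lie in $[1,4]$. Appending them leaves all earlier prefixes unchanged, so data processing completes the proof. ∎

## Appendix B. Proofs of Proposition 4.2 and Theorem 4.1

In Sections B.1–B.3, the pieces of split rows count as rows. We rescale so that $\mu=1$, and hence $\theta\ge1$.

### B.1 One subspace serves all prefixes

**Lemma B.1.** *Under (2), there is an orthogonal projection $P$ of rank at most $2\ell$ with $\|A(I-P)\|\le0.01$ and $\|\Sigma_t-P\Sigma_tP\|\le\theta/25$ for all $t$.*

*Proof.* If $\ell\ge d$, take $P=I$. Otherwise, let $U$ be the best rank-$\ell$ approximation of $A$. Then $\|U\|_F^2\le\ell\theta^2$ and $\|A-U\|\le0.01$. Let $D_t$ project onto the first $t$ row coordinates.

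Start with the subspace $\mathcal G=\{0\}$ and process $t=1,2,\dots$ in order. While $\|(I-P_{\mathcal G})D_tU\|>\theta$, add a top left singular vector $g$ of this matrix to $\mathcal G$.

Each such $g$ is orthogonal to the previous ones and supported on the first $t$ coordinates. Hence $\|U^\top g\|>\theta$, so at most $\ell$ vectors are added. Enlarging $\mathcal G$ preserves the bounds for earlier times. At the end, $\|(I-P_{\mathcal G})D_tA\|\le\theta+0.01\le2\theta$ for every $t$.

Let $P$ project onto the sum of $A^\top\mathcal G$ and the top $\ell$ right singular space of $A$. Then $\|A(I-P)\|\le0.01$ and

$$\|(I-P)\Sigma_t\|=\|(I-P)A^\top(I-P_{\mathcal G})D_tA\|\le\theta/50.$$

Finally, $\Sigma_t-P\Sigma_tP=(I-P)\Sigma_t+P\Sigma_t(I-P)$. ∎

The projection is used only in the analysis. Put

$$\bar a_t=Pa_t,\qquad X_t=I+P\Sigma_tP,\qquad E=P\Sigma_tP-\hat\Sigma.$$

The matrix $AP$ has rank at most $2\ell$, and its singular values are at most those of $A$. So each of the three sums in (2), taken over the whole spectrum of $AP$, is at most twice its stated bound.

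For any vector $u$, the numbers $(u^\top(I+\Sigma_t)u)^{1/2}$ and $(u^\top X_tu)^{1/2}$ differ by at most $0.01\|u\|$. Together with Lemma B.1 and the accuracy of $M$, this gives

$$0.97X_t\preceq I+M\preceq1.03X_t,\qquad \|M-P\Sigma_tP\|\le\theta/20. \tag{3}$$

### B.2 Shape records

**Lemma B.2.** *There are $O(\ell)$ shape records. If $W_t,Q_t$ are the matrices in force when row $t$ arrives, then $\sum_t\|Q_t\bar a_t\|^2=O(\ell b^2)$. At every snapshot, $\zeta=O(\ell b^2+d/b)$.*

*Proof.* Let $\Psi_1=\operatorname{tr}(W^{-1}X_t)+\ln\det W-d$. It starts at zero and is always at least $\ln\det X_t\ge0$.

At a shape record, $\|x-v\|\le1/20$, so $s\,x^\top(Y-I)x\ge0.9\|Y-I\|>0.45$. Put $z=x^\top W^{-1/2}X_tW^{-1/2}x$. By (3), $s(z-1)>1/4$. The record therefore changes $\Psi_1$ by

$$-\frac{sz}8-\ln\Big(1-\frac s8\Big)\le-\frac{s(z-1)}8+\frac1{64}\le-\frac1{64}.$$

In particular, the loop terminates. When it does, (3) gives

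$$X_t/2\preceq W\preceq3X_t. \tag{4}$$

This also holds initially. At most one unit of mass arrives between repairs, so $X_t$ at most doubles in the semidefinite order. Hence $W_t\succeq X_t/4$. Apply (T2) with $f(x)=\ln x$ and with $f(x)=3x^{1/3}$, and telescope:

$$\sum_t\bar a_t^\top W_t^{-1}\bar a_t\le4\ln\det X_{\rm final}=O(\ell),$$

$$\sum_t\bar a_t^\top W_t^{-2/3}\bar a_t\le12\operatorname{tr}(X_{\rm final}^{1/3}-I)=O(\ell b^2).$$

The first sum is the total increase of $\Psi_1$, so there are $O(\ell)$ shape records. The second claim of the lemma follows from $Q^2\preceq2W^{-2/3}+2b^2W^{-1}$.

An eigenvalue $w$ of $W$ contributes at most $\min\{w^{1/3},\sqrt w/b\}$ to $\zeta$. By (4), the largest $2\ell$ eigenvalues contribute $O(\ell b^2)$ in total. Each remaining one contributes at most $\sqrt3/b$. ∎

### B.3 Snapshots

Let $\Psi_2=\operatorname{tr}(EQE)$. It is nonnegative and starts at zero.

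**Lemma B.3.** *Conditioned on the past, a snapshot has expected length $O(\omega_1\zeta)$ and lowers $\Psi_2$ by at least $\omega_1\theta^2/25$ in expectation.*

*Proof.* Since $\sum_i\delta_i^2=1$, each rounded vector has norm at most $2$ and expected squared norm at most $5/4$.

Conditioning on $\xi_0$ and integrating shows that coordinate $i$ is kept with probability at most $\omega_1/\omega_i$. It also shows that $p_i$ and $q_j$ are both kept with probability

$$\mathbb E\exp\Big[-\xi_0\Big(\frac{\omega_i+\omega_j}{\omega_1}-1\Big)\Big]=\frac{\omega_1}{\omega_i+\omega_j}.$$

Thus $\mathbb E\,p^\top Qp\le5\omega_1/4$, and likewise for $q$. For $\Delta=(pq^\top+qp^\top)/2$, we obtain

$$\mathbb E[Q\Delta+\Delta Q]=\omega_1vv^\top,\qquad \mathbb E\operatorname{tr}(\Delta Q\Delta)\le2\,\mathbb E[p^\top Qp+q^\top Qq]\le5\omega_1.$$

The snapshot replaces $E$ by $E-s\theta\Delta/10$. By (3), $s\,v^\top Ev\ge0.95\theta$. The expected change in $\Psi_2$ is therefore at most $(-0.095+0.05)\omega_1\theta^2\le-\omega_1\theta^2/25$.

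A kept coordinate of $p$ costs $O(1+p_i^2/\delta_i^2)$ bits. So the expected length is $O(1+\omega_1\zeta+\zeta\,\mathbb E\,p^\top Qp)$. This is $O(\omega_1\zeta)$, because $\omega_1\zeta\ge1$. ∎

**Lemma B.4.** *Outside the snapshot loops, the total increase of $\Psi_2$ is always $O(\theta^2\ell b)$.*

*Proof.* After a snapshot loop, $\|E\|\le1.05\theta$ by (3). Until the next one begins, $\|E\|\le3\theta$.

A row changes $E$ to $E^+=E+\bar a\bar a^\top$. It changes $\Psi_2$ by

$$\bar a^\top Q(E+E^+)\bar a\le6\theta\|Q\bar a\|\,\|\bar a\|.$$

We have $\sum_t\|\bar a_t\|^2\le2\ell\theta^2$. By Cauchy–Schwarz and Lemma B.2, these upper bounds sum to $O(\theta^2\ell b)$.

Now consider a complete shape loop that writes $k$ records. It changes $Z=W^{-1}$ by a symmetric matrix of rank at most $k$. Let $D$ be the positive part of that change. By (4), $\|W^{-1}\|\le2$ both before and after the loop, so $\|Z+D\|\le4$.

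The function $f(x)=x^{1/3}+b\sqrt x$ is operator monotone. Hence the new $Q$ is at most $f(Z+D)$, and $f(Z+D)\succeq f(Z)$. Eigenvalue interlacing gives

$$\operatorname{tr}\big(f(Z+D)-f(Z)\big)\le kf(4)\le4bk.$$

The loop therefore raises $\Psi_2$ by at most $36\theta^2bk$. By Lemma B.2, the values of $k$ sum to $O(\ell)$. ∎

Apply Lemmas B.3 and B.4 up to the $n$-th snapshot, and let $n\to\infty$. Since $\Psi_2\ge0$, the expected sum of $\omega_1$ over all snapshots is $O(\ell b)$. Their expected total length is therefore

$$O\big(\ell b\,(\ell b^2+d/b)\big)=O(\ell^2b^3+d\ell).$$

Each snapshot writes at least one bit, so all loops terminate with probability one.

### B.4 Completing Proposition 4.2

We return to the original scale.

**Error.** A repair leaves $\|\Sigma_t-\hat\Sigma\|\le\theta+\mu/100$, and at most $\mu$ mass arrives before the next repair. So the error at a marker is at most $3\theta$. At most $\theta$ mass separates a query from its marker. Taking the positive part at most doubles the error, which gives $8\theta$.

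**Size.** In addition to the snapshots, shape records take $O(d\ell)$ bits and markers take $O(\|A\|_F^2/\theta)$ bits.

**Working memory.** Let $k=O(\ell)$ be the number of shape records and $\Lambda$ the final length of the log. If $k>d/2$, dense matrices fit in $O(d\ell)$ words.

Otherwise, let $\mathcal V$ be the span of the $k$ vectors $W^{-1/2}x$. The matrix $W$ is always the identity on $\mathcal V^\perp$. It and an eigenbasis, represented by Householder reflections, fit in $O(d\ell)$ words.

Each snapshot vector either lies in $\mathcal V$ or keeps all coordinates in the eigenspace of $W$ for eigenvalue $1$. In the second case it costs at least $d/2$ bits. Hence $\hat\Sigma$ has rank at most $k+2\Lambda/d$, and it fits in $O(d\ell+\Lambda)$ words. All eigendecompositions can be performed in factored form within the span of these vectors and the range of $M$. ∎

### B.5 Proof of Theorem 4.1

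Choose

$$\ell=\lceil K\rceil,\qquad \mu=2\cdot10^4\,\theta^2\ell/H,\qquad b^3=\max\{1,S/\ell^2\}.$$

By Fact 1, $\ell\ge r$, $\ \mu=O(\theta)$, $\ \ell^2b^3=O(S)$, and $y_j\le10^{-4}$ for all $j>r$. Separating the indices $j\le r$ from the others gives

$$\sum_{j\le\ell}\ln(1+y_j)\le2K+\ell,$$

$$\sum_{j\le\ell}y_j^{1/3}\le\tau\mu^{-1/3}+\ell=O(S^{2/3}\ell^{-1/3}+\ell)=O(\ell b^2),$$

$$\sum_{j\le\ell}y_j\le H/\mu+\ell=O(\ell\theta^2/\mu^2).$$

Run ShapeLog with threshold a sufficiently large constant times $\theta$. Then $\mu$ is at most the threshold and (2) holds.

Fact 1 gives $\nu^2\le\theta$, so $F/\theta\le H/\theta+2d\le2\Phi$. Proposition 4.2 now gives size $O(\Phi)$.

By (1), FD maintains $M$ with $O(\ell+(F-H)/\mu)$ rows, and $\mu\ge\nu^2$. Alternatively, the exact covariance takes $d^2$ words. The last claim of the theorem follows from $\sigma_{r+1}^2\le2\nu^2$. ∎

## Appendix C. Proofs for Section 5

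### C.1 Proof of Theorem 5.1

Put $n=\sqrt\rho/\varepsilon$ and $K_0=k\ln(e/(k\varepsilon))$, so that $\Gamma=dn+k/\varepsilon+dK_0$.

**Lower bound.** The spectrum with $k$ squared singular values equal to $F/k$ has $\Phi=dK_0+k/\varepsilon$. This suffices if $n<3$ or $d=1$.

Otherwise, put $m=\min\{d-1,\lfloor n/3\rfloor\}$. Take $\sigma_1^2=(1-\rho/2)F$, followed by $m$ squared singular values equal to $\rho F/(2m)$. Then

$$\frac{\sigma_{m+1}^2F_{m+1}}{m+1}\ge\frac{\rho F^2}{4m^2}\ge\theta^2.$$

So $r=m+1$, and $\Phi\ge d(m+1)+mn/2\ge dn/4$. Both spectra have mass $F$ and belong to the class. Apply Theorem 3.1 to the one with larger $\Phi$.

**Upper bound.** Choose

$$\ell=\big\lceil2K_0+\min\{n,\sqrt{nd}\}\big\rceil,\qquad \mu=2\cdot10^4\,\theta^2\ell/F,\qquad b^3=\max\{1,\Gamma/\ell^2\}.$$

We have $K_0\le1/\varepsilon$ and $K_0^2\le4k/\varepsilon$. Hence $\mu=O(\theta)$ and $d\ell+\ell^2b^3=O(\Gamma)$.

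We now verify (2). By concavity, $\sum_{j\le k}\ln(1+y_j)\le2K_0$. The tail satisfies $\sum_{j>k}y_j\le n^2/(2\cdot10^4\,\ell)$.

- If $n\le d$, this tail sum is at most $\ell/(2\cdot10^4)$. As $\ell\ge2k$, we get $y_{\ell+1}\le10^{-4}$. The logarithmic condition follows, and FD needs $O(\ell)$ rows.
- If $n>d$, then $\ell>d$, so $y_{\ell+1}=0$. The tail contributes at most $d\ln(1+n^2/d^2)=O(\sqrt{nd})=O(\ell)$ to the logarithmic sum. The exact covariance fits in $d\ell$ words.

In both cases, Hölder's inequality gives

$$\sum_jy_j^{1/3}\le(F/\mu)^{1/3}\big(k^{2/3}+d^{2/3}\rho^{1/3}\big)=O(\Gamma^{2/3}\ell^{-1/3})=O(\ell b^2).$$

Finally, $\sum_jy_j\le F/\mu=O(\ell\theta^2/\mu^2)$. Apply Proposition 4.2 with threshold a sufficiently large constant times $\theta$. ∎

### C.2 Proof of Theorem 5.2

In block $i\ge1$, the prefix mass lies between $2^{i-1}F$ and $2^{i+1}F$.

For the lower bound, draw the blocks independently from Theorem 3.1 with parameters $(2^{i/2}\sigma,2^i\theta)$. Their lengths are fixed. Given the earlier blocks, we can subtract their covariance from an answer. So the sketch has $\Omega(\Phi)$ conditional information about each block $i\ge1$. The chain rule gives $\Omega(m\Phi)$.

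For the upper bound, detect the block boundaries from the running mass. Apply Theorem 4.1 to block $i$ with error parameter $2^i\theta$. To answer a query, add the estimates for the completed blocks and for the queried prefix. The errors sum to $O(2^i\theta)$. ∎

### C.3 Proof of Theorem 5.3

Every full window has mass between $F/2$ and $2F$.

For the lower bound, draw the first block from Theorem 3.1. Let $\Pi$ be the memory after this block, together with the public and future random bits. To estimate $\Sigma_t$, query the current window. Then feed the first $t$ rows of a fixed, known, admissible block and query again.

The difference of the two window covariances is $\Sigma_t$ minus a known matrix. Both answers are accurate with probability at least $2/3$. So Theorem 3.1 applies when $c$ is small enough.

For the upper bound, keep the logs of the current and previous blocks. A window covariance is the previous block's total, minus one of its prefixes, plus a prefix of the current block. Three persistent queries therefore give error $O(\theta)$.

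For the tail-bounded class, use the two spectra and the parameters of Section C.1 in the same arguments. ∎
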